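# On Intersections of $k$ Mixing Sets with $d<k$ Shared Continuous Variables: The Exact Worst-Case Exponent of Extension Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the intersection of $k$ mixing sets that have $m$ common binary variables and whose continuous parts are the entries of $Ax$, for a fixed rational $k\times d$ matrix $A$ of rank $d$. This set is the basic substructure of joint chance-constrained programs with finitely many right-hand side scenarios. For all $k>d$, we determine the exponent of $m$ in the worst-case size of a smallest extended formulation of its convex hull. The exponent is $d$ if $k\ge 2d-1$, and otherwise it is $d-\lfloor\kappa^2/4\rfloor/\kappa$ with $\kappa=2d-k$. It is attained by every matrix whose rows are in general position and have a positive linear dependency. For an arbitrary fixed $A$, we determine within a factor of $9/2$ how far the exponent falls below $d$. In particular, it equals $d$ exactly when the rows of $A$ cannot be covered by two proper subspaces. The lower bounds are unconditional, and they persist when second-order cone constraints and semidefinite constraints of bounded order are allowed.

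**Key words:** mixing sets, joint chance constraints, two-sided chance constraints, convex hull, extended formulations.

## 1. Introduction

Let $A$ be a rational $k\times d$ matrix of rank $d$ with nonzero rows $a_1^\top,\dots,a_k^\top$, and let $\Omega=[m]:=\{1,\dots,m\}$. Given $w^0,\dots,w^m\in\mathbb R^k$ with $w^j\ge w^0$, we study the set $\mathcal P$ of points $(x,z)\in\mathbb R^d\times\{0,1\}^m$ satisfying

$$a_i^\top x+(w_i^j-w_i^0)z_j\ge w_i^j,\qquad i\in[k],\ j\in\Omega,\tag{1a}$$

$$a_i^\top x\ge w_i^0,\qquad i\in[k].\tag{1b}$$

For each $i$, these inequalities define a mixing set with continuous variable $a_i^\top x-w_i^0$. Thus $\mathcal P$ is an intersection of $k$ mixing sets with general coefficients on $d$ shared continuous variables.

The set arises from the joint chance constraint $\mathbb P(Ax\ge w)\ge1-\epsilon$, where $w$ takes the value $w^j$ with probability $p_j$. The standard deterministic equivalent [17] consists of (1) and

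$$\sum_{j\in\Omega}p_jz_j\le\epsilon.\tag{2}$$

Two-sided constraints on $Ax$, in the sense of [16], correspond to the matrix $\binom{A}{-A}$.

Mixing inequalities describe the convex hull of one mixing set [1, 9]. They also suffice when $k=d$, because the continuous parts are then independent [1]. In that case there is an extended formulation of size $O(m)$; see [19]. Much less is known when the continuous parts are linked. Liu, Kılınç-Karzan and Küçükyavuz [15] describe the convex hull for two mixing sets with two shared variables, one of them bounded, under a nonnegativity assumption. They leave general coefficients on several shared variables as an open direction. Kılınç-Karzan, Küçükyavuz and Lee [11] treat any number of mixing sets with one linking constraint, and characterize when mixing and aggregated mixing inequalities suffice. For arbitrary data, the available tool is enumeration combined with disjunctive programming, as in [12]. For $\mathcal P$ this gives size $m^{d+O(1)}$.

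We determine how much can be saved over enumeration. For $k>d$, let $\kappa=2d-k$ and

$$e(k,d):=\begin{cases}d,&\text{if }\kappa\le1,\\ d-\lfloor\kappa^2/4\rfloor/\kappa,&\text{if }\kappa\ge2.\end{cases}$$

We prove that for fixed $A$, the set $\operatorname{conv}(\mathcal P)$ always has a linear formulation of size $m^{e(k,d)+o(1)}$. If the rows of $A$ are in general position and positively dependent, then some data require size $m^{e(k,d)-o(1)}$. For even $k\le2d$ the exponent is $d/2+k/4$. Table 1 lists small cases.

**Table 1:** The worst-case exponent.

| $(k,d)$ | $(3,2)$ | $(4,3)$ | $(5,3)$ | $(5,4)$ | $(6,4)$ | $(6,5)$ | $(7,6)$ |
|---|---|---|---|---|---|---|---|
| $e(k,d)$ | $2$ | $5/2$ | $3$ | $10/3$ | $7/2$ | $4$ | $24/5$ |

Our formulation combines a two-level partition in the spirit of Overmars and Yap [20] with the meet-in-the-middle idea [10], dominance decomposition [3] and disjunctive programming [2].

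Most of the work is in the lower bound. Exponential bounds such as those of [8, 21] fix an exponent only up to a constant factor, which is not enough here. We show that certain polytopes of linear codes need almost as many constraints as they have vertices, and we obtain them as images of faces of $\operatorname{conv}(\mathcal P)$. Different polytopes with nearly this extreme behavior appear in [13].

The argument is a covering argument in the tradition of [24]. It tests a formulation on a fixed function composed with a random linear map, which is analogous to the pattern matrices of [14]. We borrow the notions of intersecting codes [4] and brambles [23], and our use of leading digits is modeled on digital nets [18]. Covering arguments for conic formulations, and the role of chains of faces, are due to Fawzi [7] and Saunderson [22].

Section 2 states the results. Section 3 gives the formulation, and Section 4 proves the lower bounds. Section 5 treats knapsack and linking constraints and lists open questions.

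## 2. Main Results

Throughout, $A$ is fixed and $m\to\infty$.

### 2.1 Preliminaries

The extension complexity $\operatorname{xc}(P)$ is the least number of inequalities needed to describe a polyhedron of which $P$ is an affine image. More generally, a formulation of *size* $s$ and *height* $t\ge2$ is a representation

$$P=\pi\big(\{p\in\mathcal A:\ \phi_b(p)\in K_b,\ b\in[s]\}\big).\tag{3}$$

Here $\mathcal A$ is a finite-dimensional affine space, the maps $\pi$ and $\phi_b$ are affine, and each $K_b$ is a convex set with no chain of more than $t$ nonempty faces. We can take $t=2$ for linear inequalities, $t=3$ for second-order cones of any dimension, and $t=n+1$ for semidefinite constraints of order $n$.

Let $\operatorname{xc}^t(P)$ be the least size of a formulation of height $t$. Then $\operatorname{xc}^t(P)\le\operatorname{xc}(P)$. Taking an affine image, or intersecting with an affine subspace, does not increase $\operatorname{xc}^t$. We write $\operatorname{xc}_A(m)$ and $\operatorname{xc}^t_A(m)$ for the largest values of these quantities on $\operatorname{conv}(\mathcal P)$, over all data $w^0,\dots,w^m$.

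For a vector space $V$ and a set $S$ of coordinates, $V(S)$ denotes the subspace of vectors supported in $S$. Let $L=\{Ax:x\in\mathbb R^d\}$. For $S\subseteq[k]$ with complement $\bar S$, put
$$\ell(S):=\dim L(S)=d-\operatorname{rank}\{a_i:i\in\bar S\}.$$
With the convention $0/0=0$, define

$$\sigma(A):=\max_{S\subseteq[k]}\ \frac{\ell(S)\,\ell(\bar S)}{\ell(S)+\ell(\bar S)}.\tag{4}$$

The fraction is nondecreasing in each of $\ell(S)$ and $\ell(\bar S)$. Since $\ell(S)+\ell(\bar S)\le d$, we have $\sigma(A)\le d/4$.

The following assumptions are used only where stated.

**A1.** Any $d$ rows of $A$ are linearly independent.

**A2.** There is a vector $\lambda$ with all entries positive such that $\lambda^\top A=0$.

**Observation 2.1.** *If $k>d$, then $d-\sigma(A)\le e(k,d)$, with equality under **A1**.*

Indeed, $\ell(S)\ge\max\{0,|S|-k+d\}$, with equality under **A1**. The numbers $|S|-k+d$ and $|\bar S|-k+d$ sum to $\kappa$, and the best choice makes them as equal as possible.

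### 2.2 The Size of the Convex Hull

**Theorem 2.1.** *Fix a rational $k\times d$ matrix $A$ of rank $d$ and an integer $t\ge2$.*

(i) $\operatorname{xc}_A(m)=O\big(m^{d-\sigma(A)}\log^{k-d}m\big)$.

(ii) $\operatorname{xc}^t_A(m)\ge m^{d-\lfloor9\sigma(A)/2\rfloor-o(1)}$.

(iii) *Under **A1** and **A2**,* $\operatorname{xc}^t_A(m)\ge m^{d-\sigma(A)-o(1)}$.

*The lower bounds obtained for $A$ remain valid when further rows are appended to $A$.*

**Corollary 2.1.** *Let $k>d$. Every $A$ satisfies $\operatorname{xc}_A(m)\le m^{e(k,d)+o(1)}$. This exponent is attained by every $A$ satisfying **A1** and **A2**, and such matrices exist. If $A$ satisfies **A1**, then the two-sided matrix $\binom{A}{-A}$ also has exponent exactly $e(k,d)$.*

*Proof.* The upper bound and its attainment follow from Theorem 2.1 and Observation 2.1. Suppose $A$ satisfies **A1**, as a Vandermonde matrix does. Every row occurs in a linear dependency, so some dependency has no zero coefficient. Changing the signs of suitable rows gives a matrix satisfying **A1** and **A2**. This matrix is a row submatrix of $\binom{A}{-A}$, which gives the two-sided lower bound. For the two-sided upper bound, keep $a_i$ and $-a_i$ on the same side in (4). □

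**Corollary 2.2.** *If the rows of $A$ are not contained in a union of two proper subspaces of $\mathbb R^d$, then $\operatorname{xc}_A(m)=m^{d+o(1)}$. Otherwise, $\operatorname{xc}_A(m)\le m^{d-1/2+o(1)}$.*

*Proof.* In the first case $\sigma(A)=0$, and in the second $\sigma(A)\ge1/2$. □

The first case includes the totally unimodular matrix with rows $x_i$ and $x_i-x_l$, $i<l$. This is because every two-coloring of the edges of $K_{d+1}$ contains a monochromatic spanning tree.

## 3. An Extended Formulation

In this section, we prove Theorem 2.1(i). We split the rows into two groups and partition the space so that, within each part, every scenario is decided by one group alone.

For a finite set $T\subset\mathbb R$ and $y\ge\min T$, let $\lfloor y\rfloor_T$ be the largest element of $T$ not exceeding $y$.

**Lemma 3.1.** *Let $I\subseteq[k]$, and let $T_i$, $i\in I$, be finite and nonempty. As $x$ varies, the vector $(\lfloor a_i^\top x\rfloor_{T_i})_{i\in I}$ takes at most $4^k\max_S\prod_{i\in S}|T_i|$ values, where $S$ ranges over the subsets of $I$ indexing independent rows.*

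*Proof.* Choose one point for each value. For small $\eta>0$, these points lie in distinct open cells of the arrangement of hyperplanes $a_i^\top x=\tau-\eta$, $\tau\in T_i$. Modulo the common kernel of the rows, the closure of each cell has a vertex. There are at most $2^k\max_S\prod_{i\in S}|T_i|$ vertices. Each lies on at most $k$ hyperplanes, and hence in at most $2^k$ closed cells. □

**Lemma 3.2** (cf. [3]). *Let $\mathcal L,\mathcal R$ be disjoint sets with $n\ge2$ elements in total, and let $\phi:\mathcal L\to\mathbb R^\nu$ and $\psi:\mathcal R\to\mathbb R^\nu$. Then $\{(l,r):\phi(l)\ge\psi(r)\}$ is a union of products $\mathcal L'\times\mathcal R'$, with each element used in at most $\lceil\log_2n\rceil^\nu$ products.*

*Proof.* For $\nu=1$, sort all elements by value, placing those of $\mathcal R$ first in ties. Write their positions with $\lceil\log_2n\rceil$ bits. Then $\phi(l)\ge\psi(r)$ if and only if, for some string $\beta$, the position of $l$ starts with $\beta1$ and that of $r$ starts with $\beta0$. For general $\nu$, intersect one product from each coordinate. □

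*Proof of Theorem 2.1(i).* Assume $\mathcal P\ne\emptyset$, and let $T_i=\{w_i^0,\dots,w_i^m\}$. For $y\in\mathbb R^k$, put $\bar z_j(y)=0$ if $y\ge w^j$, and $\bar z_j(y)=1$ otherwise. Let $\mathcal T$ be the set of vectors $(\lfloor a_i^\top x\rfloor_{T_i})_{i\in[k]}$ with $Ax\ge w^0$. Then

$$\mathcal P=\bigcup_{y\in\mathcal T}\{x:Ax\ge y\}\times\{z\in\{0,1\}^m:z\ge\bar z(y)\}.\tag{5}$$

Choose $I$ attaining the maximum in (4), and put $J=\bar I$. If $\sigma(A)=0$, take $I=[k]$. Set
$$\mu=\big\lceil m^{\ell(I)/(\ell(I)+\ell(J))}\big\rceil .$$

*Labels.* For $i\in J$, sort $w_i^0,\dots,w_i^m$ in nondecreasing order. Let $T_i'$ contain the values in positions $0,\mu,2\mu,\dots$, so that $|T_i'|\le2m/\mu$. For $y\in\prod_iT_i$, let $\gamma=(\lfloor y_i\rfloor_{T_i'})_{i\in J}$ and
$$\Omega(\gamma)=\{j\in\Omega:\ \lfloor w_i^j\rfloor_{T_i'}=\gamma_i<w_i^j\text{ for some }i\in J\}.$$
Then $|\Omega(\gamma)|\le k\mu$. For $i\in I$, obtain $\gamma_i'$ by rounding $y_i$ down to $\{w_i^j:j\in\Omega(\gamma)\cup\{0\}\}$. We call $(\gamma,\gamma')$ the *label* of $y$.

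If $j\notin\Omega(\gamma)$, then $y_J\ge w_J^j$ is equivalent to $\gamma\ge w_J^j$. If $j\in\Omega(\gamma)$, then $y_I\ge w_I^j$ is equivalent to $\gamma'\ge w_I^j$. Hence

$$\bar z_j(y)=\begin{cases}\bar z_j(y_I,\gamma),&\text{if }j\notin\Omega(\gamma),\\ \bar z_j(\gamma',y_J),&\text{if }j\in\Omega(\gamma).\end{cases}\tag{6}$$

For each label, let $\mathcal L$ and $\mathcal R$ be the sets of parts $y_I$ and $y_J$ of the vectors in $\mathcal T$ with that label. Every vector in $\mathcal L\times\mathcal R$ has the same label.

*Counting.* The sum of $|\mathcal L|$ over all labels is the number of pairs $(y_I,\gamma)$ arising from $\mathcal T$. An independent set of rows has at most $d-\ell(J)$ members in $I$. By Lemma 3.1, the sum is $O(m^d\mu^{-\ell(J)})$.

The same lemma shows that $O((m/\mu)^{d-\ell(I)})$ vectors $\gamma$ occur. Fix one of them. For $i\in J$, the value $y_i$ lies in $\{\gamma_i\}\cup\{w_i^j:j\in\Omega(\gamma)\}$. Thus each entry of $(\gamma',y_J)$ is obtained by rounding $a_i^\top x$ down to a set of size $O(\mu)$, and this vector takes $O(\mu^d)$ values. The sum of $|\mathcal R|$ over all labels is therefore $O(m^{d-\ell(I)}\mu^{\ell(I)})$. By the choice of $\mu$, both sums are $O(m^{d-\sigma(A)})$.

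*The formulation.* For a row basis $S$ of $A$, put $x_S(y)=A_S^{-1}y_S$. Let $\mathcal Y$ be the set of points $(x_S(y),\bar z(y))$, taken over all labels, all bases $S$, and all $y\in\mathcal L\times\mathcal R$ with $Ax_S(y)\ge y$. Then $\mathcal Y\subseteq\mathcal P$. Moreover, $\mathcal Y$ contains $(x,\bar z(y))$ for every $y\in\mathcal T$ and every vertex $x$ of $\{x:Ax\ge y\}$.

The set $\operatorname{conv}(\mathcal P)$ is closed under increasing a coordinate of $z$ up to $1$, and under moving $x$ along a direction in $\{x:Ax\ge0\}$. Together with (5), this gives

$$\operatorname{conv}(\mathcal P)=\{(x,z):\ \exists\,(x',z')\in\operatorname{conv}(\mathcal Y),\ A(x-x')\ge0,\ z'\le z\le\mathbf 1\}.\tag{7}$$

Fix a label and a basis. The condition $Ax_S(y)\ge y$ consists of $k-d$ linear inequalities in $y$, since the rows in $S$ hold with equality. It therefore has the form $\phi(y_I)\ge\psi(y_J)$, and Lemma 3.2 applies. Index all resulting nonempty products $\mathcal L_\theta\times\mathcal R_\theta$ by $\theta$. By (6), on each product we can write
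$$(x_S(y),\bar z(y))=F_\theta(y_I)+G_\theta(y_J).$$
Thus $\mathcal Y$ is a union of Minkowski sums, and $\operatorname{conv}(\mathcal Y)$ consists of the points
$$\sum_\theta\Big(\sum_{l\in\mathcal L_\theta}\alpha_{\theta l}F_\theta(l)+\sum_{r\in\mathcal R_\theta}\alpha'_{\theta r}G_\theta(r)\Big),$$
where $\alpha,\alpha'\ge0$, $\sum_{\theta,l}\alpha_{\theta l}=1$, and $\sum_l\alpha_{\theta l}=\sum_r\alpha'_{\theta r}$ for each $\theta$. This uses $O(m^{d-\sigma(A)}\log^{k-d}m)$ inequalities. Formula (7) adds $O(m)$ more, and $d-\sigma(A)\ge1$. □

## 4. Lower Bounds

In this section, we first prove a lower bound for polytopes defined by linear codes. We then transfer it to $\operatorname{conv}(\mathcal P)$.

### 4.1 Polytopes of Linear Codes

Let $\mathbb F$ be the field of prime order $q$, let $E$ be a finite set, and let $V\subseteq\mathbb F^E$ be a subspace of dimension $r$. Let $\mathcal F$ be a family of subsets of $E$, called *windows*, whose union is $E$.

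- Two vectors *touch* if some window meets both of their supports.
- A nonzero vector of $V$ is *connected* if it is not the sum of two nonzero vectors of $V$ that do not touch.
- A *bramble* is a set $\mathcal B$ of connected vectors that pairwise touch. It has *defect* $\delta\in\mathbb Z_+$ if it meets every subspace of $V$ of dimension greater than $\delta$.

For example, if all nonzero vectors of $V$ pairwise touch, then they form a bramble of defect $0$.

Let $V^N$ be the set of $N\times E$ matrices with rows in $V$, and let $X_F$ be the submatrix of $X$ with columns in $F$. Let $\mathbf e(X)$ be the 0/1 vector of the indicators $\mathbb 1[X_F=Y]$, for $F\in\mathcal F$ and $Y\in\mathbb F^{N\times F}$. Put
$$\mathcal W_N=\operatorname{conv}\{\mathbf e(X):X\in V^N\},\qquad n=q^N.$$
This polytope has $n^r$ vertices.

**Proposition 4.1.** *Fix $q$, $V$, $\mathcal F$ and $t$. If $V$ has a bramble $\mathcal B$ of defect $\delta<r$, then $\operatorname{xc}^t(\mathcal W_N)\ge n^{r-\delta-o(1)}$ as $N\to\infty$.*

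The proof needs three lemmas. A *tag system* consists of an integer $c$ and pairwise disjoint sets $\mathcal V_u\subseteq\mathbb F^c$, $u\in\mathcal B$, whose elements we call tags. We require that any $|\mathcal F|+1$ or fewer distinct tags be linearly independent. Given a tag system, let
$$\mathcal Z=\{vu^\top:u\in\mathcal B,\ v\in\mathcal V_u\}\subseteq V^c.$$

**Lemma 4.1.** *For every tag system, there is a real function $g(Z)=1+\sum_{F\in\mathcal F}g_F(Z_F)$ that is nonnegative on $V^c$, vanishes on $\mathcal Z$, and satisfies $g(0)=1$.*

*Proof.* Let $n_u$ be the number of windows meeting the support of $u$. Define
$$g_F(Y)=\begin{cases}0,&\text{if }Y=0,\\-1/n_u,&\text{if }Y=vu_F^\top\ne0\text{ with }u\in\mathcal B,\ v\in\mathcal V_u,\\|\mathcal F|,&\text{otherwise.}\end{cases}$$
This is well defined because distinct tags are not parallel. Clearly $g(0)=1$ and $g=0$ on $\mathcal Z$. Also, $g(Z)>0$ if some window falls in the third case.

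Suppose no window does, and let $v_i\in\mathcal V_{u_i}$, $i\in[p]$, be the distinct tags that occur. Since $p\le|\mathcal F|$, they are independent. Hence $Z=\sum_iv_ib_i^\top$ for unique nonzero vectors $b_i$. These vectors are combinations of the rows of $Z$, so they lie in $V$.

In each window $F$, at most one $(b_i)_F$ is nonzero, and that one equals $(u_i)_F$. Therefore $b_i$ and $u_i-b_i$ do not touch, and connectedness gives $b_i=u_i$. Since the $u_i$ pairwise touch, we must have $p\le1$. Thus $Z\in\mathcal Z\cup\{0\}$. □

For an integer $\Theta\ge2$, a *sunflower* is a set of $\Theta$ matrices in $V^N$ whose pairwise differences all have the same row space $U$, where $\dim U>\delta$. The next lemma is a linear variant of the Erdős–Rado argument [6].

**Lemma 4.2.** *Every $R\subseteq V^N$ with $|R|>n^\delta(q^r\Theta)^r$ contains a sunflower.*

*Proof.* Choose a subspace $U\subseteq V$ of least dimension such that some coset of $U^N$ contains at least $|R|(q^r\Theta)^{\dim U-r}$ members of $R$. The space $V$ itself qualifies. Let $R'$ be the set of these members. Then $n^{\dim U}\ge|R'|>n^\delta$, so $\dim U>\delta$.

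The space $U$ has fewer than $q^r$ hyperplanes $U'$. By minimality, each coset of $(U')^N$ contains fewer than $|R'|/(q^r\Theta)$ members of $R'$. Hence, for each $X\in R'$, fewer than $|R'|/\Theta$ matrices $Y\in R'$ are such that the row space of $Y-X$ differs from $U$. We can therefore pick $\Theta$ matrices greedily. □

The key lemma provides one linear map under which any of polynomially many sets meets $\mathcal Z$, provided that the set has many points in the kernel.

**Lemma 4.3.** *For all $\alpha,\eta>0$, there is a tag system with the following property. Let $N$ be sufficiently large, and let $\mathcal R$ be any family of at most $n^\alpha$ subsets of $V^N$. Then there is $h\in\mathbb F^{c\times N}$ such that each $R\in\mathcal R$ either contains a matrix $X$ with $hX\in\mathcal Z$, or contains at most $n^{\delta+\eta}$ matrices $X$ with $hX=0$.*

*Proof.* Identify $V$ with $\mathbb F^r$. Put
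$$D=\lceil2r(\alpha+r+1)/\eta\rceil,\qquad\Theta=\lceil n^{\eta/(2r)}\rceil.$$

*The tags.* For each $u\in\mathcal B$, draw $c^2$ vectors of $\mathbb F^c$ independently and uniformly. The probability that some $|\mathcal F|+1$ or fewer of the draws are dependent is at most $c^{O(1)}q^{-c}$. The probability that some $\mathcal V_u$ misses some subspace of codimension at most $rD$ is at most $|\mathcal B|\,q^{crD}(1-q^{-rD})^{c^2}$. Both bounds tend to zero as $c$ grows. We can thus fix a tag system, independent of $N$, in which every $\mathcal V_u$ meets every subspace of codimension at most $rD$.

*The map.* Draw $h$ uniformly. For subspaces $W\subseteq\mathbb F^c$ and $U\subseteq\mathbb F^r$, let $W\otimes U$ be the space of matrices with columns in $W$ and rows in $U$. For $R\in\mathcal R$, let
$$R_W=\{Y\in R:hY\in W\otimes\mathbb F^r\}.$$
This set depends only on $h\bmod W$, that is, on the induced map $\mathbb F^N\to\mathbb F^c/W$. For $\xi\in\mathbb F^{c\times r}$, define the character $\chi_\xi(Z)=\exp(2\pi\mathrm i\operatorname{tr}(\xi^\top Z)/q)$. Fix an ordering of all sunflowers.

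Consider $R\in\mathcal R$, $X\in R$, and a fixed sequence $\xi_1,\dots,\xi_D$. Put $W_0=\mathbb F^c$ and $W_i=\{v\in W_{i-1}:\xi_i^\top v=0\}$. Let $\mathcal E_i$ be the event that the following three conditions hold:

- Some sunflower in $R_{W_{i-1}}$ contains $X$. Let $S$ be the first such sunflower and $U$ its row space.
- The character $\chi_{\xi_i}$ is nontrivial on $W_{i-1}\otimes U$.
- $\big|\sum_{Y\in S}\chi_{\xi_i}(hY)\big|\ge\Theta q^{-cr}$.

The event $\mathcal E_i$ is determined by $h\bmod W_i$. Condition on $h\bmod W_{i-1}$. This determines the earlier events and the first two conditions, and it fixes $h$ up to adding a uniform matrix with columns in $W_{i-1}$.

Suppose the first two conditions hold. For distinct $Y,Y'\in S$, the matrix $h(Y-Y')$ is uniform on $W_{i-1}\otimes U$, so $\chi_{\xi_i}(h(Y-Y'))$ has mean zero. The squared modulus of the sum in the third condition therefore has mean $\Theta$. By Markov's inequality, $\mathcal E_i$ has conditional probability at most $q^{2cr}/\Theta$.

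It follows that all $D$ events occur with probability at most $(q^{2cr}/\Theta)^D$. There are at most $n^{\alpha+r}q^{crD}$ choices of $(R,X,\xi_1,\dots,\xi_D)$, and $\Theta^D\ge n^{\alpha+r+1}$. For large $N$, we can thus fix $h$ so that no choice makes all $D$ events occur.

*Verification.* Suppose that $R\in\mathcal R$ violates both alternatives of the lemma. By Lemma 4.2, for each $W$, only $O(n^{\delta+\eta/2})$ members of $R_W$ lie in no sunflower of $R_W$. The number of subspaces $W$ does not depend on $N$. So some $X\in R$ with $hX=0$ lies in a sunflower of $R_W$ for every $W$.

Given $\xi_1,\dots,\xi_{i-1}$, define $W_{i-1}$, $S$ and $U$ as above. Choose $u\in\mathcal B\cap U$ and $v\in\mathcal V_u\cap W_{i-1}$. These exist because $\dim U>\delta$ and $W_{i-1}$ has codimension at most $rD$.

The group $W_{i-1}\otimes U$ contains $vu^\top$ and all the matrices $hY=h(Y-X)$, $Y\in S$. By assumption, none of the latter equals $vu^\top$. Summing over the characters of this group gives
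$$0=\Theta+\sum_{\chi\ne1}\overline{\chi(vu^\top)}\sum_{Y\in S}\chi(hY).$$
Hence some nontrivial character has an inner sum of modulus at least $\Theta q^{-cr}$. This character is the restriction of some $\chi_{\xi_i}$, and for this $\xi_i$ the event $\mathcal E_i$ occurs. After $D$ steps, we contradict the choice of $h$. □

*Proof of Proposition 4.1.* Fix $0<\eta<1$, and consider a formulation (3) of $\mathcal W_N$. We may assume that $s\le n^r$. For each $X\in V^N$, choose a feasible point $p_X$ with $\pi(p_X)=\mathbf e(X)$.

For nonempty $S\subseteq V^N$, let $\Phi_b(S)$ be the smallest face of $K_b$ containing $\phi_b(p_X)$ for all $X\in S$. Put
$$R_b(S)=\{X\in V^N:\phi_b(p_X)\notin\Phi_b(S)\}.$$
Adding members of $S$ one at a time, and only when they enlarge the face, shows that $\Phi_b(S)=\Phi_b(S')$ for some $S'$ with $|S'|\le t$. So the sets $R_b(S)$, together with $V^N$, form a family of at most $n^{r(t+2)}$ sets.

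Apply Lemma 4.3 to this family, and let
$$S=\{X:hX\in\mathcal Z\},\qquad S_0=\{X:hX=0\}.$$
For large $N$ we have $|S_0|\ge n^rq^{-cr}>n^{\delta+\eta}$. Since $V^N$ belongs to the family, $S$ is nonempty. Each $R_b(S)$ is disjoint from $S$, and therefore contains at most $n^{\delta+\eta}$ members of $S_0$.

We claim that the sets $R_b(S)$ cover $S_0$. The function $g(hX)=1+\sum_Fg_F(hX_F)$ from Lemma 4.1 equals $\hat g(\mathbf e(X))$ for an affine function $\hat g$, and $\hat g\ge0$ on $\mathcal W_N$. Let $\bar p$ be the average of the points $p_X$, $X\in S$. Then $\hat g(\pi(\bar p))=0$, and $\phi_b(\bar p)$ lies in the relative interior of $\Phi_b(S)$ for every $b$.

If some $X\in S_0$ were in no $R_b(S)$, then $\bar p+\theta(\bar p-p_X)$ would be feasible for small $\theta>0$. But $\hat g\circ\pi$ equals $-\theta$ at that point, which is impossible. This proves the claim, and so $s\ge q^{-cr}n^{r-\delta-\eta}$. □

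### 4.2 Codes in Faces of the Convex Hull

Let $\nu=k-d$, and let $H$ be an integer $\nu\times k$ matrix with kernel $L$ and columns $H_1,\dots,H_k$. Fix integers $B\ge1$ and $B'\ge0$, and matrices $C_1,\dots,C_k\in\mathbb Z^{B'\times B}$. With $E=[k]\times[B]$, define

$$V_{\mathbb Q}=\Big\{(u_1,\dots,u_k)\in(\mathbb Q^B)^k:\ \sum_iH_i\otimes u_i=0,\ \ \sum_iH_i\otimes C_iu_i=0\Big\}\subseteq\mathbb Q^E.\tag{8}$$

Its dimension $r$ is at least $dB-\nu B'$. We use two kinds of windows:

- the *row windows* $\{i\}\times[B]$, for $i\in[k]$;
- the *pair windows* $(\{i\}\times[\beta])\cup(\{l\}\times[B-\beta])$, for $i\ne l$ and $\beta\in[B-1]$.

Let the columns of $G$ be a basis of the lattice $V_{\mathbb Q}\cap\mathbb Z^E$. For a prime $q$, let $V_q$ be the column space of $G$ modulo $q$. If $q$ exceeds the absolute values of all minors of $G$, then reduction preserves the rank of every submatrix. In that case,

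$$\dim V_q(S)=\dim V_{\mathbb Q}(S)\qquad\text{for all }S\subseteq E.\tag{9}$$

**Proposition 4.2.** *Let $\mathcal F$ consist of the row windows. If **A2** holds, $\mathcal F$ may also include the pair windows. Suppose that $V_q$ has a bramble of defect $\delta<r$ for all large primes $q$. Then $\operatorname{xc}^t_A(m)\ge m^{(r-\delta)/B-o(1)}$, and this bound remains valid when rows are appended to $A$.*

*Proof.* Fix a large prime $q$. Let $Q=q\|G\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute row sum, and let $\mathcal D=\{-Q,\dots,Q\}$. Let $N$ be the largest integer with $k^2B(2Q+1)^{NB}\le m$.

Let $\mathcal X$ be the set of matrices $X=(X_1\ \cdots\ X_k)$, with $X_i\in\mathcal D^{N\times B}$, whose rows lie in $V_{\mathbb Q}$. By the choice of $G$ and $Q$, reduction modulo $q$ maps $\mathcal X$ onto $V_q^N$.

*Right-hand sides.* We read matrices column by column, and we order matrices of equal size lexicographically. For $Y\in\mathcal D^{N\times B}$, let $\tau_i(Y)$ be the integer whose signed digits in base $M$, most significant first, are the entries of $(Y\ \ YC_i^\top)$. Here $M$ exceeds $\max\{2,\|H\|_\infty\}$ times the largest possible absolute value of a digit.

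An expansion whose digits have absolute value below $M$ has the sign of its first nonzero digit. Hence $\tau_i$ is strictly increasing. For the same reason, $\sum_iH_i\tau_i(X_i)=0$ holds exactly when it holds digit by digit. By (8), for $X_1,\dots,X_k\in\mathcal D^{N\times B}$,

$$(\tau_1(X_1),\dots,\tau_k(X_k))\in L\iff(X_1\ \cdots\ X_k)\in\mathcal X.\tag{10}$$

Put $w_i^0=\min_Y\tau_i(Y)$. For a matrix $Y$ with fewer than $B$ columns, let $\underline Y$ be obtained by appending columns with all entries $-Q$. We introduce the following scenarios, in which unspecified right-hand sides equal those of $w^0$.

- For $i\in[k]$ and $Y\in\mathcal D^{N\times B}$, a *row scenario* requires $a_i^\top x\ge\tau_i(Y)$.
- If pair windows are used, take all $i,l\in[k]$ (including $i=l$), $\beta\in[B-1]$, $Y\in\mathcal D^{N\times\beta}$ and $Y'\in\mathcal D^{N\times(B-\beta)}$. The corresponding *pair scenario* requires both $a_i^\top x\ge\tau_i(\underline Y)$ and $a_l^\top x\ge\tau_l(\underline{Y'})$.

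There are at most $m$ of these, and we add copies of $w^0$ to reach exactly $m$. For $X\in\mathcal X$, let $x(X)$ be the unique solution of $a_i^\top x=\tau_i(X_i)$, $i\in[k]$. Let $z(X)$ be the incidence vector of the scenarios that $x(X)$ violates.

*The face.* List $\mathcal D^{N\times B}$ as $Y^0<Y^1<\cdots$. For each $i$, the mixing inequality

$$a_i^\top x\ge w_i^0+\sum_{f\ge1}\big(\tau_i(Y^f)-\tau_i(Y^{f-1})\big)(1-z_{i,Y^f})\tag{11}$$

is valid for $\mathcal P$. Indeed, its right-hand side is at most the largest value of $\tau_i$ not exceeding $a_i^\top x$. A point of $\mathcal P$ is tight exactly when $a_i^\top x$ is a value of $\tau_i$ and every satisfied scenario in (11) has its variable equal to zero.

Set the $k$ inequalities (11) to equality, and set $z_j=0$ whenever $w^j=w^0$. By (10), the remaining points of $\mathcal P$ have $x=x(X)$ and $z\ge z(X)$ for some $X\in\mathcal X$. Moreover, $z$ and $z(X)$ can differ only on pair scenarios. Every point $(x(X),z(X))$ remains.

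Suppose pair scenarios are present. Let $\rho_{i,\beta}$ be the number of $Y\in\mathcal D^{N\times\beta}$ with $\underline Y\le X_i$. Then $\rho_{i,\beta}-1$ is obtained by adding $Q$ to each entry in the first $\beta$ columns of $X_i$ and reading the result in base $2Q+1$. So $\rho_{i,\beta}$ is an affine function of $X_i$, and this function does not depend on $i$.

By **A2** and (8), we have $\sum_i\lambda_iX_i=0$. Hence $\sum_i\lambda_i\rho_{i,\beta}$ is constant on $\mathcal X$. Give each pair scenario $j$ with rows $i,l$ the weight $\omega_j=\lambda_i\lambda_l>0$. Summing over the pair scenarios,
$$\sum_j\omega_j(1-z_j(X))=\sum_{\beta=1}^{B-1}\Big(\sum_i\lambda_i\rho_{i,\beta}\Big)\Big(\sum_l\lambda_l\rho_{l,B-\beta}\Big),$$
which does not depend on $X$. Maximizing $\sum_j\omega_j(1-z_j)$ over the remaining points therefore selects exactly those with $z=z(X)$.

With or without pair scenarios, we conclude that
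$$\Psi=\operatorname{conv}\{(x(X),z(X)):X\in\mathcal X\}$$
is a face of $\operatorname{conv}(\mathcal P)$.

*The projection.* The entries of $\mathbf 1-z(X)$ are indicators of lexicographic inequalities on $X$. For a row window $F$, the indicator that $X_F$ equals a given integer matrix is the difference of two consecutive such entries. For a pair window, it is a mixed second difference. In both cases, terms beyond the last matrix are zero.

Summing over integer matrices with the same residue gives an affine map that sends $(x(X),z(X))$ to $\mathbf e(X\bmod q)$. Thus $\mathcal W_N$ is an affine image of $\Psi$. Proposition 4.1 yields
$$\liminf_{m\to\infty}\frac{\log\operatorname{xc}_A^t(m)}{\log m}\ge\frac{(r-\delta)\log q}{B\log(2q\|G\|_\infty+1)}.$$
Letting $q\to\infty$ proves the bound.

If rows are appended to $A$, give each new row one right-hand side for all scenarios, small enough that every $x(X)$ satisfies it. Then $\Psi$ is still a face. □

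### 4.3 The Choice of the Code

It remains to find suitable brambles. The next two lemmas are proved in the appendices.

**Lemma 4.4.** *Let $B=1$ and $B'=0$, and use the row windows. For all large primes $q$, the space $V_q$ has a bramble of defect $\lfloor9\sigma(A)/2\rfloor$.*

**Lemma 4.5.** *Assume **A1** and $k>d$. For all $B,B'\ge1$, the matrices $C_i$ can be chosen so that, whenever a nonzero vector of $V_{\mathbb Q}$ is supported in $S\times\Lambda\subseteq[k]\times[B]$, we have $\ell(S)\,|\Lambda|>\nu B'$.*

*Proof of Theorem 2.1(ii) and (iii).* Write $\sigma=\sigma(A)$. Part (ii) is trivial if $\lfloor9\sigma/2\rfloor\ge d$. Otherwise it follows from Lemma 4.4 and Proposition 4.2, with $r=d$.

For (iii), note that **A2** implies $k>d$. If $\kappa\le1$, then $\sigma=0$ and (ii) applies. So let $\kappa\ge2$, in which case $\sigma=\lfloor\kappa^2/4\rfloor/\kappa$. For a positive integer $f$, put
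$$B=\nu\kappa f-1,\qquad B'=\lfloor\kappa^2/4\rfloor f.$$
Then $\nu B'=\sigma(B+1)$. Choose the $C_i$ by Lemma 4.5, and use both row and pair windows.

We claim that any two nonzero vectors $u,u'\in V_{\mathbb Q}$ touch. Suppose they do not. The row windows show that $S=\{i:u_i\ne0\}$ and $S'=\{i:u_i'\ne0\}$ are disjoint. Let $\beta$ and $\beta'$ be the least second indices in the supports of $u$ and $u'$. The pair windows show that $\beta+\beta'\ge B+1$.

Apply Lemma 4.5 to $S\times\{\beta,\dots,B\}$ and to $S'\times\{\beta',\dots,B\}$. This gives $\ell(S),\ell(S')>0$ and
$$B+1\ge(B+1-\beta)+(B+1-\beta')>\nu B'\Big(\frac1{\ell(S)}+\frac1{\ell(S')}\Big)\ge\frac{\nu B'}{\sigma}=B+1,$$
a contradiction.

By (9), the support of each nonzero vector of $V_q$ contains the support of a nonzero vector of $V_{\mathbb Q}$. Hence the nonzero vectors of $V_q$ also pairwise touch, and they form a bramble of defect $0$. Proposition 4.2 gives the exponent
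$$\frac rB\ge d-\sigma\,\frac{B+1}{B}.$$
Letting $f\to\infty$ proves (iii). The statement on appended rows is part of Proposition 4.2. □

## 5. Consequences and Future Directions

In this section, we return to chance-constrained programs. Let $\mathcal Q$ be the set of points of $\mathcal P$ that satisfy (2) and a fixed number of linear side constraints on $x$. Let $\mathcal Q^\uparrow$ be obtained from $\mathcal Q$ by allowing any entries of $z$ to be raised to $1$. The two sets have the same projection onto $x$. They also give the same minimum for every linear objective with nonnegative coefficients on $z$.

**Corollary 5.1.** *For arbitrary probabilities, $\operatorname{xc}(\operatorname{conv}(\mathcal Q^\uparrow))\le m^{d-\sigma(A)+o(1)}$. For each fixed $\epsilon\in(0,1)$, the lower bounds of Theorem 2.1 hold, under the same assumptions, for the worst cases of $\operatorname{conv}(\mathcal Q)$ and $\operatorname{conv}(\mathcal Q^\uparrow)$. This is so already with equal probabilities and no side constraints.*

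*Proof.* In Section 3, add the side constraints to the polyhedra in (5), let the bases include their rows, and adjust the recession cone in (7). Keep only the vectors $y$ with $\sum_jp_j\bar z_j(y)\le\epsilon$. The map $x_S(y)$ is now affine. By (6), each new feasibility condition has the form $\phi(y_I)\ge\psi(y_J)$, so it costs one logarithmic factor in Lemma 3.2.

For the lower bounds, choose $N$ in Proposition 4.2 with $\epsilon m$ in place of $m$. Every $z(X)$ then satisfies (2), so $\Psi$ is a face of both convex hulls. □

**Corollary 5.2.** *Fix $k\ge2$, and consider the joint mixing set with a linking constraint from [11],*
$$\{(y,z)\in\mathbb R_+^k\times\{0,1\}^m:\ y+w^jz_j\ge w^j\ \ \forall j\in\Omega,\ \ \mathbf 1^\top y\ge b\},$$
*with nonnegative data. The worst-case extension complexity of its convex hull lies between $m^{3k/4-1/2-o(1)}$ and $m^{3k/4+1/(4k)+o(1)}$.*

*Proof.* For the upper bound, apply Corollary 5.1 with $A=I_k$, one side constraint and $\epsilon=1$. Here $\sigma(I_k)=\lfloor k^2/4\rfloor/k$.

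For the lower bound, take $A=\binom{I_{k-1}}{-\mathbf 1^\top}$, which satisfies **A1** and **A2**. The substitution $y=Ax-w^0$ identifies any nonempty $\operatorname{conv}(\mathcal P)$ with the face $\mathbf 1^\top y=b$ of the convex hull of such a set, where $b=-\mathbf 1^\top w^0\ge0$. Finally, $e(k,k-1)\ge3k/4-1/2$. □

Thus one linking constraint raises the worst-case exponent from $1$ to about $3k/4$.

Several questions remain open. Without **A1** and **A2**, Theorem 2.1 generally determines the saving over $d$ only within a factor of $9/2$. With a cardinality constraint, our upper bound concerns $\mathcal Q^\uparrow$ and not $\mathcal Q$. Our lower bounds concern the hull in the $(x,z)$ variables, so they do not settle the size of its projection onto $x$. We also do not know whether semidefinite constraints of unbounded order can reduce the exponent.

## Appendix A. Proof of Lemma 4.4

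*Proof.* The windows are the single coordinates. Write $V=V_q$, so that $\dim V(S)=\ell(S)$ by (9). Put $\theta=\lfloor9\sigma(A)/2\rfloor+1$. No set $S$ satisfies

$$\ell(S)\ge\theta/3,\qquad\ell(\bar S)\ge\theta/3,\qquad\ell(S)+\ell(\bar S)\ge\theta.\tag{12}$$

Otherwise we could decrease the two numbers until their sum is $\theta$, keeping both at least $\theta/3$. Then (4) would give $\sigma(A)\ge2\theta/9>\sigma(A)$.

Let $\mathcal B$ consist of the connected vectors $u$ with $\ell(\operatorname{supp}u)>2\theta/3$. Two such vectors with disjoint supports would give a solution of (12). So $\mathcal B$ is a bramble.

Let $U\subseteq V$ have dimension at least $\theta$. Choose an inclusion-minimal $S$ with
$$\ell(\bar S)<\theta/3,\qquad\dim U(S)+\ell(\bar S)\ge\theta.$$
The set $[k]$ qualifies. Note that $\dim U(S)>2\theta/3$.

Suppose that $U(S)\subseteq V(S_1)\oplus V(S_2)$ for a partition of $S$ into nonempty sets, numbered so that $\ell(S_1)\ge\ell(S_2)$. Then $\ell(S_1)>\theta/3$, and
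$$\dim U(S_1)\ge\dim U(S)-\ell(S_2),\qquad\ell(\bar S_1)\ge\ell(\bar S)+\ell(S_2).$$
It follows that
$$\ell(S_1)+\ell(\bar S_1)\ge\dim U(S_1)+\ell(\bar S_1)\ge\theta.$$
Since (12) has no solution, $\ell(\bar S_1)<\theta/3$. This contradicts the minimality of $S$.

For $q>2^k$, the space $U(S)$ is not a union of $2^k$ or fewer proper subspaces. So it contains a nonzero vector $u$ outside all the spaces $V(S_1)\oplus V(S_2)$. This vector has support $S$ and is connected. Hence $u\in\mathcal B\cap U$. □

## Appendix B. Proof of Lemma 4.5

*Proof.* Fix $S$ and $\Lambda\ne\emptyset$ with $\ell|\Lambda|\le\nu B'$, where $\ell=\ell(S)$. If $\ell=0$, then the first equation in (8) already excludes nonzero vectors supported in $S\times\Lambda$. So assume $\ell=|S|-\nu\ge1$.

Parametrize $L(S)$ by $y_i=g_i^\top\zeta$, $i\in S$, with $g_i\in\mathbb Q^\ell$. By **A1**, no nonzero vector of $L$ has $d$ zero entries. Hence any $\ell$ of the vectors $g_i$ are independent, and so are any $\nu$ of the vectors $H_i$.

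The vectors supported in $S\times\Lambda$ that satisfy the first equation in (8) are parametrized by $\mathbb Q^\ell\otimes\mathbb Q^\Lambda$. In these parameters, the second equation has the matrix
$$\Gamma=\sum_{(i,\beta',\beta)\in\mathcal N}C_i(\beta',\beta)\,(H_i\otimes e_{\beta'})(g_i\otimes e_\beta)^\top,\qquad\mathcal N=S\times[B']\times\Lambda.$$
We show that $\Gamma$ has full column rank $\ell|\Lambda|$ for some choice of the $C_i$.

Let $r_1$ and $r_2$ be the rank functions on $\mathcal N$ of the vectors $H_i\otimes e_{\beta'}$ and $g_i\otimes e_\beta$, respectively. By the matroid intersection theorem [5], the largest common independent set has size
$$\min_{J\subseteq\mathcal N}\ \{r_1(J)+r_2(\mathcal N\setminus J)\}.$$
Given $J$, let $S_{\beta'}=\{i:(i,\beta',\beta)\in J\text{ for some }\beta\}$. There are two cases.

- If $|S_{\beta'}|\ge\nu$ for every $\beta'$, then $r_1(J)=\nu B'\ge\ell|\Lambda|$.
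- Otherwise $|S\setminus S_{\beta'}|>\ell$ for some $\beta'$. All triples $(i,\beta',\beta)$ with $i\in S\setminus S_{\beta'}$ and $\beta\in\Lambda$ lie outside $J$, so $r_2(\mathcal N\setminus J)=\ell|\Lambda|$.

Thus there is a common independent set of size $\ell|\Lambda|$. Setting the corresponding entries of the $C_i$ to $1$, and all others to $0$, gives $\Gamma$ full column rank.

Consequently, some minor of $\Gamma$ of order $\ell|\Lambda|$ is a nonzero polynomial in the entries of the $C_i$. The product of these polynomials over the finitely many pairs $(S,\Lambda)$ is nonzero at some integer point. This point gives the required matrices. □
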